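# Horizon-free Coverage for Off-policy Learning under Runtime Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy learning needs logs that cover what other policies would do. Under the runtime uncertainty of Xu et al. (2022), the serving system may multiply each action probability of the logging policy by a factor in $[e^{-\alpha},e^{\alpha}]$. Over a session of $H$ decisions these factors compound, and a nominally optimal logger can lose coverage exponentially in $H$. We show that a different design prevents this. For every finite-horizon Markov decision process and any $m$ nonnegative rewards, we construct in expected polynomial time a Markov policy that collects a $(2m)^{-O(1+\alpha)}$ fraction of the optimum of each reward under every such perturbation. The bound depends on neither the horizon nor the number of states, and its exponent is optimal up to a constant factor. If the logger cannot see the step count, the best worst-case guarantee falls to $e^{-\Theta(\alpha m)}$, although the two cases agree at $\alpha=0$. The main tool is a dimension-free isoperimetric inequality for randomly rounded Markov policies.

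## 1 Introduction

A logging policy is rarely executed exactly as designed. Xu et al. (2022) call the discrepancy *runtime uncertainty*. In their model the designed policy $\pi_0$ depends only on the current context, and the executed policy $\pi_u$ lies in the set $\mathcal U_\alpha(\pi_0)$ given by $e^{-\alpha}\le\pi_u/\pi_0\le e^{\alpha}$. Their guarantee assumes that $\pi_0$ covers every action. For one decision, the runtime weakens this coverage by a factor of at most $e^\alpha$. However, many systems make several dependent decisions:

1. a slate is filled one position at a time, and business rules reweight each draw;
2. a customer passes through several pages, each handled by a stateless service;
3. a controller acts many times in one trip.

A trajectory of $H$ decisions can lose a factor $e^{\alpha H}$ in probability. We ask: **can the logging policy be designed so that its coverage survives runtime uncertainty, however long the session is?**

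We describe what the log should cover by $m$ nonnegative rewards, such as indicators of context-action pairs. Writing $V_j$ for their values and $V_j^*$ for their optima, the design objective is

$$\underset{\pi_0}{\text{maximize}}\ \min_{j\le m}\ \inf_{\pi_u\in\mathcal U_\alpha(\pi_0)}\frac{V_j(\pi_u)}{V_j^*}.$$

A logger with session memory could draw one of $m$ optimal deterministic policies and follow it throughout. This exposes only one random choice to the runtime. Without runtime uncertainty the memory is unnecessary, because a memoryless policy has the same occupancies. But that policy may randomize at every step, and each step gives the runtime another chance to steer.

Our strategy is to find one deterministic policy, the *backbone*, from which every reward can be approximately optimized with $O(\log m)$ departures. We then make departures rare enough that the runtime cannot use them to drain the backbone. Our contributions are as follows.

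- We prove a horizon-free bound on the influences of a Markov policy's random choices, and deduce that a backbone exists in every finite-horizon environment.
- We construct a logger with worst-case coverage ratio $(2m)^{O(1+\alpha)}$, and show that $m^{1+\alpha/\log2}$ can be necessary.
- We obtain a polynomial sample bound for off-policy learning that needs no record of the executed propensities.
- We show that without a step counter the worst-case ratio is $e^{\Theta(\alpha m)}$ for each fixed $\alpha>0$. It is superpolynomial even when sessions have polynomial expected length.

## 2 Background and Related Work

*Table 1: Worst-case coverage ratio of the best memoryless logger for $m$ rewards.*

| Setting | Lower bound | Upper bound | Source |
|---|---|---|---|
| $\alpha=0$ | $m$ | $m$ | classical |
| $\alpha>0$, step-by-step comparison | | $me^{\alpha H}$ | immediate |
| $\alpha>0$, with a step counter | $m^{1+\alpha/\log 2}$ | $(2m)^{O(1+\alpha)}$ | Theorems 1 and 3 |
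| $\alpha>0$, without a step counter | $e^{\alpha(m-1)/2}-\frac13$ | $me^{2\alpha m}$ | Theorem 4 |

**Coverage and logging design.** Reward-free exploration and coverability study distributions that cover all policies at once (Jin et al. 2020; Xie et al. 2023; Amortila, Foster, and Krishnamurthy 2024). Douglas, Persson, and Provost (2026) design loggers for evaluation, and Chen et al. (2026) design them against uncertain transitions. Here the adversary acts on the logger's own probabilities.

**Perturbed actions.** Action-robust reinforcement learning optimizes one reward under perturbed execution (Tessler, Efroni, and Mannor 2019). Sequential sensitivity analysis bounds the bias of a given, confounded log (Namkoong et al. 2020; Kallus and Zhou 2020). Our runtime does not confound rewards, and harms the log by starving parts of it. It resembles the random sources of Santha and Vazirani (1986), whose standard attack gives our tree lower bound.

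**Removing randomization.** Mixtures and Markov policies have the same occupancies (Derman and Strauch 1966). Matching $m$ values requires randomization in at most $m$ states (Altman 1999), and in none if the model is atomless (Feinberg and Piunovskiy 2019). Together with entrywise perturbation bounds (O'Cinneide 1993), this gives the ratio $m\min\{e^{\alpha H},e^{2\alpha m}\}$. We know of no earlier polynomial bound. For deterministic transitions, a backbone follows from heavy-path decomposition (Sleator and Tarjan 1983). That argument needs a tree of routes, which stochastic transitions do not provide.

**Concentration of measure.** In a product of $N$ probability spaces, a random point is within Hamming distance $O(\sqrt{N\log(1/p\delta)})$ of a set of measure $p$ with probability $1-\delta$. This is optimal in general. Etesami, Mahloujifar, and Mahmoody (2020) prove it algorithmically by correcting coordinates of large multiplicative influence. We use their correction idea, but reveal coordinates in a different order and remove the dependence on $N$ for policy values. Our two-walker potential is related to the pairwise potential of Braverman et al. (2014) for regular branching programs. Vető and Virág (2023) study a similar count of departures for coalescing walks on the line.

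## 3 Preliminary

**Notation.** An *environment* has finite sets of contexts $\mathcal X$ and actions $\mathcal A$, a start $x_0$, and a substochastic kernel $P(x'|x,a)$. The missing probability ends the session. We assume that sessions end almost surely under every policy and from every context.

The environment is *acyclic* if its transition graph has no directed cycle. Adding the step count to the context makes any finite-horizon environment acyclic. A policy is *memoryless* if it has the form $\pi(a|x)$. Deterministic memoryless policies are written $\sigma$, and $D(\sigma,\sigma')$ counts the contexts at which two of them differ. Logarithms are natural.

**Value function.** A *task* is a reward $r_j:\mathcal X\times\mathcal A\to[0,\infty)$. Let $d^\pi(x,a)$ be the expected number of visits to $(x,a)$, and put

$$V_j(\pi)=\sum_{x,a}d^\pi(x,a)r_j(x,a),\qquad V_j^*=\max_\pi V_j(\pi).$$

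We discard tasks with $V_j^*=0$.

**Definition 1.** For a memoryless $\pi_0$, the set $\mathcal U_\alpha(\pi_0)$ of *executions* contains all policies that satisfy, at every step,

$$e^{-\alpha}\pi_0(a|x)\le\pi_u(a\mid\text{history},x)\le e^{\alpha}\pi_0(a|x).\tag{1}$$

The *coverage ratio* of $\pi_0$ is

$$C_\alpha(\pi_0)=\max_{j\le m}\ \sup_{\pi_u\in\mathcal U_\alpha(\pi_0)}\frac{V_j^*}{V_j(\pi_u)}.$$

When the tasks are the indicators of all pairs, this is the all-policy concentrability coefficient of the worst execution.

**Averaging policies.** The *average* of $\pi_1,\dots,\pi_m$ is the memoryless policy $\bar\pi(a|x)\propto\sum_jd^{\pi_j}(x,a)$, defined arbitrarily at unvisited contexts. It satisfies

$$d^{\bar\pi}=\frac1m\sum_jd^{\pi_j},\tag{2}$$

because both sides solve the flow equations of $\bar\pi$, which have a unique solution. Averaging optimal policies for the tasks gives $C_0(\bar\pi)\le m$.

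## 4 Logging Policies under $\ell_\infty$ Uncertainty

The construction rests on three lemmas. The first two are proved in Appendices A and B.

**The influence bound.** A *coin chain* is a finite acyclic Markov chain with a start node and two terminal nodes, success and failure. Some nodes are marked as *coins*, and each coin selects one of two successors by a fair toss. If the success probability is $p>0$, fixing the toss at coin $v$ changes it to $p(1\pm\eta_v)$. We call $\eta_v\ge0$ the *influence* of $v$.

**Lemma 1.** *Every coin chain satisfies*

$$\sum_v\eta_v^{3/2}\le2\log\frac1p.$$

For a general $[0,1]$-valued function of fair coins, the level-one inequality gives this bound with exponent $2$. The smaller exponent is what removes the horizon. Among $i$ coins, some coin has squared influence $O(i^{-4/3})$ for fixed $p$, and this sequence is summable.

**The backbone.** Revealing the least influential coin first gives the following isoperimetric inequality.

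**Lemma 2.** *In an acyclic environment, let a memoryless $\pi$ satisfy $V(\pi)\ge pV^*$ for some task and some $p>0$. Draw $\sigma(x)\sim\pi(\cdot|x)$ independently over contexts. For $\theta>0$ and $y,\delta\in(0,1)$, put*

$$B=\Big(\log\frac1p+\frac1\theta\log\frac1\delta\Big)\Big(1+\frac{(1+\theta)y}{1-y^4}\Big)^4.$$

*With probability at least $1-\delta$, there is a deterministic $\sigma'$ such that*

$$V(\sigma')\ge(1+y^2)^{D(\sigma,\sigma')}e^{-B}\,V^*.\tag{3}$$

Since $V(\sigma')\le V^*$, inequality (3) also bounds the distance. Taking $\theta=1$ and $y=1/2$ gives

$$D(\sigma,\sigma')\le82\log\frac1{p\delta},\qquad V(\sigma')\ge(p\delta)^{19}V^*.$$

Apply this to $\bar\pi$ with $p=1/m$ and $\delta=1/(2m)$. A union bound gives one $\sigma$ that is within $O(\log m)$ changes of a $\mathrm{poly}(m)$-approximately optimal policy for every task. The changes are counted over the whole context space.

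**The departure tax.** Given $\sigma$, let $w(x,a)=1$ if $a=\sigma(x)$, and $w(x,a)=e^{-2\alpha}$ otherwise. The *taxed environment* has kernel $w(x,a)P(x'|x,a)$ and rewards $w(x,a)r_j(x,a)$. Denote its values by $V_j^\sigma$.

**Lemma 3.** *For any memoryless $\tilde\pi$, define*

$$\pi_0(a|x)=(1-e^{-\alpha})\mathbf 1\{a=\sigma(x)\}+e^{-\alpha}\tilde\pi(a|x).\tag{4}$$

*Then $V_j(\pi_u)\ge V_j^\sigma(\tilde\pi)$ for every task $j$ and every $\pi_u\in\mathcal U_\alpha(\pi_0)$.*

*Proof.* By (1), an action $a\ne\sigma(x)$ is executed with probability between $e^{-2\alpha}\tilde\pi(a|x)$ and $\tilde\pi(a|x)$. The upper bounds leave at least $\tilde\pi(\sigma(x)|x)$ for $\sigma(x)$. Hence $\pi_u\ge w\tilde\pi$ after every history. Multiply these inequalities along each trajectory prefix, weight by its transition probabilities and last reward, and sum. ∎

## 5 Learning Algorithm and Guarantee

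The logger is computed by solving $2m$ ordinary planning problems.

> **Algorithm 1: Runtime-robust logging**
>
> **Input:** an acyclic environment, tasks $r_1,\dots,r_m$, and $\alpha>0$.
>
> 1. Compute an optimal policy for each task, and let $\bar\pi$ be their average.
> 2. Draw $\sigma(x)\sim\bar\pi(\cdot|x)$ independently over contexts.
> 3. Solve each task in the taxed environment, obtaining optimal values $W_j$. Let $\tilde\pi$ be the average of the optimal policies, using taxed occupancies.
> 4. Return $\pi_0$ from (4) and the certificate $\hat C=m\max_jV_j^*/W_j$.

**Theorem 1.** *Algorithm 1 always satisfies $C_\alpha(\pi_0)\le\hat C$. With probability at least $1/2$, we have $\hat C\le(2m)^{\gamma(\alpha)}$, where*

$$\gamma(\alpha)=1+\min_{\theta>0,\ 0<y<1}\Big(1+\frac1\theta\Big)\Big(1+\frac{(1+\theta)y}{1-y^4}\Big)^4\max\Big\{1,\frac{2\alpha}{\log(1+y^2)}\Big\}.$$

*In particular, $\gamma(\alpha)\le1+\max\{37,328\alpha\}$, and $\gamma(\alpha)=2+O(\alpha^{1/4})$ as $\alpha\to0$.*

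The proof is in Appendix C. The certificate is computable, so we can repeat the algorithm until it meets the bound. At most two runs are needed on average.

The bound involves neither the session length nor the numbers of contexts and actions. It therefore extends to environments with cycles, provided that the logger sees the step count. Truncate sessions late enough to retain half of each $V_j^*$, and apply Theorem 1 to the time-indexed environment. The resulting policy $\pi_0(a|x,t)$ has ratio at most $2(2m)^{\gamma(\alpha)}$.

We next turn coverage into a learning guarantee. Consider a known acyclic environment with at most $H$ steps per session. Take as tasks the indicators of its $m$ reachable pairs. Each visit to $(x,a)$ yields an independent draw from an unknown distribution on $[0,1]$ with mean $r(x,a)$, and $V$ denotes the value for $r$. We log $n$ sessions. Each is run by an arbitrary execution of $\pi_0$, which may depend on earlier observations.

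Let $\hat r$ be the empirical mean reward, set to zero at unseen pairs. The reward-model estimator is $\hat V_{\mathrm{RM}}(\pi)=\sum_{x,a} d^\pi(x,a)\hat r(x,a)$.

**Theorem 2.** *If $C_\alpha(\pi_0)\le C$, then with probability at least $1-\delta$,*

$$\sup_\pi\big|\hat V_{\mathrm{RM}}(\pi)-V(\pi)\big|\le\sqrt{\frac{8CmH\log(3mn/\delta)}{n}}.$$

The proof is also in Appendix C. A deterministic maximizer of $\hat V_{\mathrm{RM}}$ has regret at most twice this bound. Its only execution is itself, so the guarantee also holds after deployment. With the logger of Algorithm 1, the sample size is polynomial in $m$ and $H$ for every fixed $\alpha$.

## 6 Hard Instances and Results

We use explicit environments to answer three questions. The proofs are in Appendix D.

**Q1:** Would optimizing nominal coverage have been enough?

**Q2:** Must the exponent grow with $\alpha$?

**Q3:** Is the step counter needed?

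**Acyclic environments.** The next result answers Q1 and Q2.

**Theorem 3.** *Let $\alpha>0$.*

*(a) For each odd $H$, there is an acyclic environment with $H+1$ steps and $H(H+1)+2$ tasks in which every minimizer $\pi_0$ of $C_0$ satisfies*

$$C_0(\pi_0)=2,\qquad C_\alpha(\pi_0)\ge\exp\big(H(1-e^{-\alpha})^2/2\big).$$

*(b) For each $m=2^\ell$, there is an acyclic environment in which every logger has $C_\alpha(\pi_0)\ge m^{1+\alpha/\log2}$.*

Thus the optimal exponent for acyclic environments is $\Theta(1+\alpha)$.

**Environments with cycles.** For Q3, the guarantee changes from polynomial to exponential.

**Theorem 4.** *Let $\alpha>0$.*

*(a) Every environment has a memoryless logger with $C_\alpha(\pi_0)\le me^{2\alpha m}$.*

*(b) For all integers $L,\ell\ge1$, there is an environment with two actions, $m=(L+1)^\ell$ tasks and at most $3m$ contexts in which every memoryless logger has*

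$$C_\alpha(\pi_0)\ge\big(e^{\alpha L/2}-\tfrac13\big)^\ell.$$

*The tasks are context indicators. Under every policy, the expected session length is $1+8\ell e^{\alpha(L+1)}/\alpha$.*

Taking $\ell=1$ gives the lower bound in Table 1. Alternatively, fix $\alpha$, take $\ell=\lfloor L/\log(L+1)\rfloor$, and let $L\to\infty$. Then $\log m\sim L$ and the expected length is $m^{\alpha+o(1)}$, while

$$C_\alpha(\pi_0)\ge m^{(\alpha/2-o(1))\log m/\log\log m}.$$

In these same environments the best ratio is at most $m$ when $\alpha=0$, and it is polynomial for $\alpha>0$ once a step counter is available.

## 7 Conclusion

Runtime uncertainty need not compound over a session. A memoryless logger that sees the step count can keep polynomial coverage against every execution, while one that does not see it may lose an exponential factor.

The construction assumes known transitions, and its constants are not optimized. We have not determined the optimal exponent as $\alpha\to0$, which lies between $1$ and $2$. Appendix D shows that going below $2$ requires more than bounding each executed probability separately.

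## References

- Altman, E. 1999. *Constrained Markov Decision Processes*. Chapman & Hall.
- Amortila, P.; Foster, D. J.; and Krishnamurthy, A. 2024. Scalable online exploration via coverability. *ICML*.
- Braverman, M.; Rao, A.; Raz, R.; and Yehudayoff, A. 2014. Pseudorandom generators for regular branching programs. *SIAM J. Comput.*
- Chen, C.; Liu, S. D.; Luo, L.; Chandra, R.; Jiang, N.; and Zhang, S. 2026. Robust data-collection policy learning for low-variance online policy evaluation. arXiv:2608.24146.
- Derman, C.; and Strauch, R. 1966. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.*
- Douglas, C.; Persson, J.; and Provost, F. 2026. Logging policy design for off-policy evaluation. arXiv:2605.15108.
- Etesami, O.; Mahloujifar, S.; and Mahmoody, M. 2020. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*.
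- Feinberg, E. A.; and Piunovskiy, A. B. 2019. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.*
- Jin, C.; Krishnamurthy, A.; Simchowitz, M.; and Yu, T. 2020. Reward-free exploration for reinforcement learning. *ICML*.
- Kallus, N.; and Zhou, A. 2020. Confounding-robust policy evaluation in infinite-horizon reinforcement learning. *NeurIPS*.
- Namkoong, H.; Keramati, R.; Yadlowsky, S.; and Brunskill, E. 2020. Off-policy policy evaluation for sequential decisions under unobserved confounding. *NeurIPS*.
- O'Cinneide, C. A. 1993. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*
- Santha, M.; and Vazirani, U. V. 1986. Generating quasi-random sequences from semi-random sources. *J. Comput. Syst. Sci.*
- Sleator, D. D.; and Tarjan, R. E. 1983. A data structure for dynamic trees. *J. Comput. Syst. Sci.*
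- Tessler, C.; Efroni, Y.; and Mannor, S. 2019. Action robust reinforcement learning and applications in continuous control. *ICML*.
- Vető, B.; and Virág, B. 2023. The geometry of coalescing random walks, the Brownian web distance and KPZ universality. Preprint.
- Xie, T.; Foster, D. J.; Bai, Y.; Jiang, N.; and Kakade, S. M. 2023. The role of coverage in online reinforcement learning. *ICLR*.
- Xu, D.; Ye, Y.; Ruan, C.; and Yang, B. 2022. Towards robust off-policy learning for runtime uncertainty. *AAAI*. arXiv:2202.13337.

# Appendix

## A Proof of Lemma 1

Let $h(v)$ be the success probability from node $v$, and let $\mu(v)$ be the probability of visiting $v$. At a coin, write the values of $h$ at its successors as $h(v)(1\pm t_v)$, where $t_v\in[0,1]$. Set $t_v=0$ if $h(v)=0$. Put $q_v=\mu(v)h(v)/p$.

By acyclicity, fixing the toss at $v$ changes neither $\mu(v)$ nor the values at its successors. Hence $\eta_v=q_vt_v$.

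**One walker.** Along a run of the chain, $h$ is a martingale that starts at $p$ and ends in $\{0,1\}$. Every step increases the convex function $h\log h$ weakly in expectation. At coin $v$, the expected increase is

$$\frac{h(v)}2\big[(1+t_v)\log(1+t_v)+(1-t_v)\log(1-t_v)\big]\ge\frac{h(v)t_v^2}{2}.$$

The total expected increase is $p\log(1/p)$. Therefore

$$\sum_vq_vt_v^2\le2\log(1/p).\tag{5}$$

**Two walkers.** Run two independent copies of the chain on the following schedule. Go through the nonterminal nodes in topological order. When node $v$ is processed, every walker at $v$ takes one step. Both walkers are at $v$ at that moment with probability $\mu(v)^2$.

On $[0,1]^2$, define

$$\Psi(h,h')=hh'\log\max\{h,h'\},\qquad\Psi(0,0)=0.$$

For fixed $h'>0$, this is the maximum of the convex functions $h'h\log h$ and $h'h\log h'$. For $h'=0$ it vanishes. So $\Psi$ is convex in each argument separately. Evaluate it at the walkers' success probabilities. Their steps are independent, so Jensen's inequality shows that no round decreases its conditional expectation.

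Suppose both walkers are at coin $v$. Summing over the four outcomes, the expected increase is $h(v)^2g(t_v)$, where

$$g(t)=\log(1+t)-\frac{(1-t)^2}{4}\log\frac{1+t}{1-t},\qquad g(1)=\log2.$$

The inequalities $\log(1+t)\ge t-t^2/2$ and $\log\frac{1+t}{1-t}\le\frac{2t}{1-t}$ give $g(t)\ge t/2$. The potential starts at $p^2\log p$ and ends at $0$. Therefore

$$\sum_vq_v^2t_v\le2\log(1/p).\tag{6}$$

Since $\eta_v^{3/2}=(q_vt_v^2)^{1/2}(q_v^2t_v)^{1/2}$, the lemma follows from (5), (6) and the Cauchy–Schwarz inequality. ∎

## B Proof of Lemma 2

**Step 1: dyadic policies suffice.** By acyclicity, $V$ is affine in each row $\pi(\cdot|x)$. Each row is a convex combination of probability vectors whose entries are multiples of $2^{-b}$ and lie within $2^{-b}$ of its own. We can therefore round the rows one at a time without decreasing $V$. The rounded policies converge to $\pi$ as $b\to\infty$.

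For fixed $p,\delta,\theta,y$, the set of $\sigma$ that satisfy the conclusion does not depend on $\pi$. Its probability is continuous in $\pi$. So we may assume that all entries of $\pi$ are multiples of $2^{-b}$.

**Step 2: reduction to a coin chain.** Replace each context $x$ by a complete binary tree of depth $b$ whose internal nodes are coins. Label $2^b\pi(a|x)$ of its leaves with action $a$.

Let $V^*(x)$ be the optimal value from $x$. If $V^*(x)>0$, a leaf labelled $a$ moves

- to success with probability $r(x,a)/V^*(x)$;
- to the root of $x'$ with probability $P(x'|x,a)V^*(x')/V^*(x)$;
- to failure otherwise.

Bellman's inequality shows that this is a probability distribution. If $V^*(x)=0$, all leaves move to failure. The chain starts at the root of $x_0$.

An assignment $\omega$ of all coins selects one leaf in each tree, and hence a deterministic policy $\sigma_\omega$. For uniform $\omega$, this policy has the law of $\sigma$. Backward induction shows that the success probability is $V(\pi)/V^*\ge p$ when no coin is fixed, and $V(\sigma_\omega)/V^*$ when the coins are fixed to $\omega$. Changing one coin changes $\sigma_\omega$ in at most one context. Fixing some coins leaves a coin chain, so Lemma 1 applies after every partial assignment with positive success probability.

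**Step 3: a barrier.** Put

$$K=\log\frac1p+\frac1\theta\log\frac1\delta,\qquad\lambda=\frac{1+\theta}{1-y^4},\qquad s_0=2K(\lambda+1/y)^3.$$

For real $s\ge s_0$, define

$$z(s)=\big((s/2K)^{1/3}-\lambda\big)^{-1},\qquad\phi(s)=K(1+\lambda z(s))^3.$$

On this range $z(s)^3=2\phi(s)/s$, and $z(s_0)=y$. For $0\le s\le s_0$, define

$$z(s)=y,\qquad\phi(s)=\phi(s_0)+\tfrac\lambda2y^4(s_0-s).$$

Then $\phi\ge K$ and $\phi(0)=K(1+\lambda y)^4=B$. Differentiation gives $\phi'=-\frac\lambda2z^4$ on both ranges. Since $z$ is nonincreasing,

$$\phi(i-1)-\phi(i)\ge\tfrac\lambda2z(i)^4\qquad(i\ge1).\tag{7}$$

**Step 4: fixing the coins.** Draw a uniform assignment $\omega$ of the $N$ coins. We build a second assignment one coin at a time. At each stage, select an unfixed coin of least influence $\eta$ in the current chain, breaking ties by a fixed order.

- If $\eta\le y^2$, *copy* its value from $\omega$.
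- Otherwise, *correct* it: choose the value that increases the success probability.

When $i$ coins remain, let $p_i$ be the success probability and $c_i$ the number of corrections so far. Each $p_i$ is positive because $y<1$. Define

$$M_i=p_i(1+y^2)^{-c_i},\qquad Y_i=\big(M_ie^{\phi(i)}\big)^{-\theta}.$$

Initially $Y_N\le(pe^K)^{-\theta}=\delta$. Abort as soon as $Y_i>1$.

Suppose $i\ge1$ and we have not aborted. Then $\log(1/p_i)\le\log(1/M_i)\le\phi(i)$, so Lemma 1 gives $\eta\le(2\phi(i)/i)^{2/3}$. It follows that every copy step has $\eta\le z(i)^2$. For $i\ge s_0$ this is the bound just obtained, and for $i<s_0$ it is the copying rule.

In a copy step, the selected entry of $\omega$ has not been examined. Thus $M_{i-1}=M_i(1\pm\eta)$ with a conditionally fair sign. Put $u=\operatorname{artanh}\eta$. Both $u^2$ and $-\log(1-\eta^2)$ are at most $\sinh^2u=\eta^2/(1-\eta^2)$. Using $\cosh t\le e^{t^2/2}$, we obtain

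$$\mathbb E(1\pm\eta)^{-\theta}=(1-\eta^2)^{-\theta/2}\cosh(\theta u)\le\exp\Big(\frac{\theta(1+\theta)\eta^2}{2(1-\eta^2)}\Big)\le\exp\Big(\frac{\theta\lambda}2z(i)^4\Big).$$

By (7), the conditional expectation of $Y_{i-1}$ is at most $Y_i$. In a correction step, neither $M$ nor $\phi$ decreases, so $Y_{i-1}\le Y_i$.

The stopped process $Y_N,Y_{N-1},\dots$ is therefore a nonnegative supermartingale, and we abort with probability at most $\delta$. Otherwise the final assignment $\omega'$ differs from $\omega$ in at most $c_0$ coins, and $Y_0\le1$ gives

$$V(\sigma_{\omega'})/V^*=p_0\ge(1+y^2)^{c_0}e^{-B}.$$

Since $D(\sigma_\omega,\sigma_{\omega'})\le c_0$, this proves (3). ∎

## C Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Applying (2) in the taxed environment gives $V_j^\sigma(\tilde\pi)\ge W_j/m$. Lemma 3 then gives $C_\alpha(\pi_0)\le\hat C$.

The expression defining $\gamma$ diverges at the boundary of its parameter domain, so its minimum is attained. Fix a minimizing pair $(\theta,y)$. Apply Lemma 2 to each task with $\pi=\bar\pi$, $p=1/m$ and $\delta=1/(2m)$. With probability at least $1/2$, every task $j$ has a policy $\sigma_j$ satisfying (3), where

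$$B\le\Big(1+\frac1\theta\Big)\Big(1+\frac{(1+\theta)y}{1-y^4}\Big)^4\log(2m).$$

Put $D_j=D(\sigma,\sigma_j)$, $u_j=(1+y^2)^{D_j}$ and $\beta=2\alpha/\log(1+y^2)$. By (3), $1\le u_j\le e^B$. No context repeats, so $\sigma_j$ pays the tax at most $D_j$ times in a session. Hence

$$W_j\ge e^{-2\alpha D_j}V_j(\sigma_j)\ge u_j^{1-\beta}e^{-B}V_j^*\ge e^{-B\max\{1,\beta\}}V_j^*.$$

This gives $\hat C\le(2m)^{\gamma(\alpha)}$.

For the numerical bound, take $\theta=1$ and $y=1/2$. Then $2(31/15)^4<36.5$ and $73/\log(5/4)<328$. For small $\alpha$, take $y^2=e^{2\alpha}-1$ and $\theta=y^{-1/2}$. Then $\beta=1$, and the minimized expression is $1+O(\sqrt y)=1+O(\alpha^{1/4})$. ∎

**Proof of Theorem 2.** Put $\Lambda=\log(3mn/\delta)$. Fix a reachable pair and let $d^*=\max_\pi d^\pi(x,a)$. Given the past, each session visits the pair with probability at least $d^*/C$. Its count therefore stochastically dominates $\mathrm{Binomial}(n,d^*/C)$. If $nd^*/C\ge8\Lambda$, Chernoff's bound shows that the count is at least $nd^*/(2C)$, except with probability $e^{-\Lambda}$.

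Regard the rewards of the pair as an i.i.d. sequence drawn in advance. By Hoeffding's inequality, the mean of its first $s$ terms is within $\sqrt{\Lambda/(2s)}$ of $r(x,a)$ for all $s\le n$, except with probability $2ne^{-\Lambda}$.

A union bound shows that, with probability at least $1-\delta$, every pair satisfies

$$|\hat r(x,a)-r(x,a)|\le\sqrt{8C\Lambda/(nd^*)}.$$

When $nd^*/C<8\Lambda$, this holds because the right side exceeds $1$. Finally,

$$\sum_{x,a}\frac{d^\pi(x,a)}{\sqrt{d^*(x,a)}}\le\sum_{x,a}\sqrt{d^\pi(x,a)}\le\sqrt{mH}.\qquad∎$$

## D Proofs for the Hard Instances

We use one observation throughout. Suppose an action has probability $s$, and the other probabilities are rescaled proportionally when $s$ changes. Then (1) permits replacing $s$ by $e^{-\alpha}s$ if $s\le1/2$, and by $e^\alpha s$ if $s\le1/(1+e^\alpha)$.

**Proof of Theorem 3(a).** The contexts are the points $(t,z)$ of a walk started at $(0,0)$. For $t<H$, action $a\in\{\pm1\}$ leads to $(t+1,z+a)$. The session ends after the step at $t=H$. Two tasks pay $1$ at that step, one if $z>0$ and the other if $z<0$.

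Let $\mu(x)$ be the probability that the uniform policy visits $x$. For each of the $H(H+1)$ pairs $(x,a)$ with $t<H$, add a task that pays $1$ at $(x,a)$ and $1-\mu(x)$ at the last step. Its optimum is $2-\mu(x)$. A policy attains at least half of this exactly when $d^\pi(x,a)\ge\mu(x)/2$.

Both sides of this inequality sum to $1$ over each time layer. Hence $C_0(\pi)\le2$ forces $\pi$ to be uniform for $t<H$, and such a policy has $C_0=2$.

Now execute $+1$ with probability $e^{-\alpha}/2$ at every step. Each increment has mean $-(1-e^{-\alpha})$. By Hoeffding's inequality, the final position is positive with probability at most $\exp(-H(1-e^{-\alpha})^2/2)$. The optimum of that task is $1$. ∎

**Proof of Theorem 3(b).** Take a complete binary tree of depth $\ell$, in which actions select children and tasks are leaf indicators. Follow the less likely action from each node, and multiply its probability by $e^{-\alpha}$. The resulting leaf is reached with probability at most $(e^{-\alpha}/2)^\ell=m^{-1-\alpha/\log2}$. ∎

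**Proof of Theorem 4(a).** Let $\bar\pi$ be the average of optimal policies for the tasks. Consider the polytope of occupancy measures whose $m$ values equal those of $\bar\pi$, and take a vertex. Let $S$ be its set of visited contexts.

The flow constraints outside $S$ vanish on the support of the vertex. So the support has at most $|S|+m$ elements, and the corresponding policy $\pi_0$ randomizes in at most $m$ contexts. Choose it to be deterministic outside $S$. It satisfies $V_j(\pi_0)\ge V_j^*/m$.

For a fixed task, the runtime faces a terminating Markov decision process whose actions are the vertices of the polytope (1). Some worst execution is therefore memoryless. As a function of the row at $x$, the value of a memoryless policy has the form

$$v+h\,\frac{\sum_a\pi(a|x)b_a}{\sum_a\pi(a|x)c_a}.$$

Here $v$ is the expected reward collected before any visit to $x$, and $h$ is the probability of reaching $x$. After playing $a$ at $x$, the expected reward until return or termination is $b_a\ge0$, and the probability of never returning is $c_a>0$. None of these depends on the row. Changing one row within (1) thus retains at least an $e^{-2\alpha}$ fraction of the value, and at most $m$ rows can change. ∎

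**Proof of Theorem 4(b).** Put

$$M=e^{\alpha L/2},\qquad\varepsilon=\frac{e^{-\alpha}}{8M},\qquad\zeta=\frac{\alpha\varepsilon}{M},\qquad\rho=1-\varepsilon-\zeta.$$

Then $L\zeta=2\varepsilon(\log M)/M\le\varepsilon$ and $\rho\ge3/4$.

A *queue* has levels $0,\dots,L$ and is entered at level $0$. At level $i$:

- with probability $\zeta$, the session leaves through door $i$;
- with probability $\varepsilon$, it moves to level $\max\{i-1,0\}$;
- with probability $\rho$, the action takes effect: *up* moves to $\min\{i+1,L\}$, and *wait* stays at $i$.

Suppose *up* is played at level $i$ with probability $s_i$. Let $f_i$ be the probability of leaving through door $i$, so that level $i$ receives $f_i/\zeta$ visits in expectation. The expected net number of crossings from $i$ to $i+1$ is the probability of leaving above $i$. Therefore

$$\rho s_if_i=\varepsilon f_{i+1}+\zeta\sum_{i'>i}f_{i'}\qquad(0\le i<L).\tag{8}$$

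*Every door can be reached.* Play *up* below level $i$ and *wait* at $i$. Summing (8) over the lower levels gives $\rho(1-f_i)\le\varepsilon+L\zeta\le2\varepsilon$. Hence $f_i\ge1-1/(3M)$.

*Some door can be starved.* Fix a memoryless logger. We claim that some memoryless execution gives some door probability below $1/M$. Suppose not. Then every such execution has $\zeta\le\alpha\varepsilon f_{i+1}$, and so satisfies

$$\varepsilon f_{i+1}\le\rho s_if_i\le(1+\alpha)\varepsilon f_{i+1}.\tag{9}$$

For the unperturbed logger and $i<L$, equation (8) gives

$$0<s_i\le\frac{2M\varepsilon}{\rho}\le\frac{e^{-\alpha}}3\le\frac1{1+e^\alpha}.$$

The runtime may thus multiply all these $s_i$ by $e^{\alpha}$, or all by $e^{-\alpha}$. Let $f^+$ and $f^-$ be the resulting door probabilities. Applying (9) to both executions and multiplying over $i$ gives

$$\frac{f_L^+}{f_0^+}\cdot\frac{f_0^-}{f_L^-}\ge\Big(\frac{e^{2\alpha}}{1+\alpha}\Big)^L>e^{\alpha L}=M^2.$$

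This is impossible, since all four probabilities lie in $[1/M,1]$. The claim follows.

*Recursion.* Arrange queues in a tree with $\ell$ layers. Each door leads to a new queue, except that each door in the last layer leads to its own leaf context. The session ends after one step at a leaf. The tasks are the indicators of the $m=(L+1)^\ell$ leaves.

There are at most $2m$ queue contexts and $m$ leaves. The expected session length is $1+\ell/\zeta$, which is the stated value. Every leaf has optimum at least $(1-1/(3M))^\ell$. Following a starved door through each successive queue gives an execution and a leaf with probability less than $M^{-\ell}$. The ratio is at least $(M-1/3)^\ell$. ∎

**The exponent $2$.** Lemma 3 bounds each executed probability separately. The best certificate of this kind replaces every $\pi_0(a|x)$ by its minimum over (1), and lets the missing mass end the session. No such certificate has a worst-case exponent below $2$.

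To see this, take $m$ even and a line of $m/2$ contexts, each with $m$ actions. Task $j$ pays $1$ whenever action $j$ is played, so $V_j^*=m/2$. Designate a most likely action at each context. If the other actions have total probability $s$, they retain $e^{-\alpha}s$, and at least $(1-e^{-\alpha})s$ is lost.

The total lost mass is at most $1$, so the expected number of undesignated plays is at most $1/(e^\alpha-1)$. At least $m/2$ actions are never designated. One of them has certified value at most $2/(m(e^\alpha-1))$, and the certified ratio is at least $(e^\alpha-1)m^2/4$.
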